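\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\intd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Strong Law for Sums Evaluated at the Sample Points of a $\beta$-mixing Time Series and its Application to Dynamic Forecasts}
\author{Claude}
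\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the averages $n^{-1}\sum_{k\le n}f(X_k,X_t)$ of a stationary $\beta$-mixing process obey the strong law of large numbers simultaneously for all $t\le 2n$. For an arbitrary mixing rate and an arbitrary tail bound on $f$, we give a necessary and sufficient integral test. Bounded functions need no mixing rate at all. For the rate $n^{-a}$, $a>0$, the critical moment has order $2+1/a$. It drops to $\max(2,3/2+1/a)$ if the pairs $(X_0,X_k)$ have bounded densities. We apply the results to forecasts in the functional kernel regression model.
\end{abstract}

\section{Introduction}

This article is concerned with the almost sure behavior of
\begin{align}\label{EqDelta}
\Delta_n(f)=\max_{1\le t\le 2n}\left|\,n^{-1}\sum_{k=1}^n f(X_k,X_t)-\E[f(X_0,x)]\big|_{x=X_t}\right|,
\end{align}
where $\{X_k:k\in\Z\}$ is a stationary $\beta$-mixing process and $f$ is merely measurable. \cite{krebs} studied the expression inside the maximum for one fixed $t$ under geometric mixing. He gave an exponential inequality for bounded $f$, treated unbounded $f$ when the pairs $(X_0,X_k)$ have bounded densities, and deduced the consistency of a kernel estimator at the point $X_t$. A forecaster, however, evaluates the estimator at the newest observation, so $t$ moves with $n$. We therefore ask which combinations of moments and mixing rates make $\Delta_n(f)$ tend to zero.

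Suppose that $\beta(n)\le b(n)$ and $\p(|f(X_k,X_0)|>x)\le G(x)$ for all $n$, $k$ and $x$. Our main result, Theorem~\ref{Main}, states that these two bounds guarantee $\Delta_n(f)\to0$ a.s.\ if and only if
\begin{align}\label{EqTest}
J(b,G)=\int_0^\infty\inf_{\ell\in\N_+}\big\{b(\ell)+\ell\,x\,G(x)\big\}\intd x<\infty .
\end{align}
Both $b$ and $G$ may decrease to zero in an arbitrary way. If the integral diverges, the strong law can already fail for the one-step forecast $t=n+1$. For $b(n)=n^{-a}$, a moment of order larger than $2+1/a$ suffices and a moment of order $2+1/a$ does not. Under the density assumption of \cite{krebs} the critical order is $\max(2,3/2+1/a)$, so it equals that of independent data as soon as $a\ge2$.

The closest result for independent data is Lemma~2 of \cite{baiyin}. It shows that the row averages of an $n\times n$ array of i.i.d.\ variables converge uniformly a.s.\ exactly when the second moment is finite. For dependent data, the usual route to such a statement is a union bound combined with complete convergence, for which we refer to \cite{berbee87}, \cite{shao} and \cite{rio}. At the rate $n^{-a}$ these results ask for $a>1$ and for moments beyond the order $2a/(a-1)$, even when $f$ does not depend on $X_t$. This order is larger than $2+1/a$.

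There are two further lines of related work. \cite{nobel} prove uniform strong laws without a mixing rate for a fixed class of functions which satisfies the uniform law under independence. The class $\{f(\cdot,x)\}_x$ need not be of this kind. Bounds for suprema over deterministic index sets under dependence are given by \cite{deb} and \cite{hill}. If one averages over $t$ instead of maximizing, one obtains a $V$-statistic. Strong laws for the corresponding $U$-statistics of $\beta$-mixing data are due to \cite{aaronson}, \cite{arcones} and \cite{giraudo}; they do not control the individual rows.

Section~\ref{SecDef} fixes the notation. Section~\ref{SecMain} contains the inequalities, the strong laws and the counterexamples. Section~\ref{SecAppl} illustrates them in the regression model of \cite{ferraty}.

\section{Definitions and Notation}\label{SecDef}

Throughout, $X=\{X_k:k\in\Z\}$ is strictly stationary with values in a measurable space $S$ and marginal distribution $\mu$. We put $\cF_k=\sigma(X_s:s\le k)$.

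\begin{definition}[$\beta$-mixing]
For random elements $U$ and $V$, let $\beta(U,V)=\sup_A|\p_{(U,V)}(A)-\p_U\otimes\p_V(A)|$. Set $\beta(n)=\beta((X_k)_{k\le0},(X_k)_{k\ge n})$. The process is $\beta$-mixing if $\beta(n)\to0$.
\end{definition}

The reversed process $\{X_{-k}\}$ has the same coefficients, and a $\beta$-mixing process is ergodic, see \cite{bradley}. The triangle inequality shows that
\begin{align}\label{EqCouple}
\beta(U,V)\le2\,\p(V\ne V^*)\quad\text{whenever $V^*$ is independent of $U$.}
\end{align}
For a measurable $f\colon S\times S\to\R$ we write
\[
\bar f(y)=\int f(x,y)\,\mu(\mathrm dx),\qquad A_n(f,t)=n^{-1}\sum_{k=1}^nf(X_k,X_t)-\bar f(X_t),
\]
so that $\Delta_n(f)=\max_{1\le t\le2n}|A_n(f,t)|$.

\begin{definition}[The class $\cC(b,G)$]
Let $b\colon\N_+\to[0,1]$ and $G\colon[0,\infty)\to[0,1]$ be nonincreasing with limit zero. The pair $(X,f)$ belongs to $\cC(b,G)$ if $\beta(n)\le b(n)$ for all $n\ge1$ and $\p(|f(X_k,X_0)|>x)\le G(x)$ for all $k\in\Z$ and $x\ge0$.
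\end{definition}

Letting $k\to\infty$ gives $\mu\otimes\mu(|f|>x)\le G(x)$ for such a pair. Define
\[
\Psi(u)=\inf_{\ell\in\N_+}\{b(\ell)+\ell u\},\qquad\text{so that}\qquad J(b,G)=\int_0^\infty\Psi(xG(x))\intd x .
\]
The function $\Psi$ is concave, continuous and strictly increasing on $[0,\infty)$. It satisfies $\Psi(0)=0$, $\Psi(u)\ge u$, and $\Psi(cu)\le c\Psi(u)$ for $c\ge1$. In particular, $J(b,G)<\infty$ implies $f\in L^2(\mu\otimes\mu)$.

For $f\ge0$ we call $f_0=f\ind{f\le1}$ and $f_i=f\ind{2^{i-1}<f\le2^i}$, $i\ge1$, the levels of $f$. The letter $C$ stands for constants which may change from line to line.

\section{Maximal inequalities and strong laws for $\beta$-mixing processes}\label{SecMain}

We start with a weighted form of the coupling of \cite{berbee79}. As in the covariance inequality of \cite{viennet}, the error term does not depend on the function. It does not depend on $t$ either, so it never enters a union bound.

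\begin{proposition}[Decoupling with a common error]\label{Decoupling}
Let $\ell\in\N_+$. There are random variables $W_k\in[0,1]$ and $\eta_k\ge1-W_k$, given by fixed measurable functions of $(X_k,X_{k-1},\ldots)$, such that $\E[\eta_k]\le2\beta(\ell)$ and the following holds. Let $g\colon S\times S\to[-B,B]$ be measurable, let $t\le k-\ell$, and set
\[
D_k=W_k\,g(X_k,X_t)-\E[W_k\,g(X_k,X_t)\mid\cF_{k-\ell}].
\]
Then a.s.
\begin{align}\label{EqDec1}
\E\big[W_k|g(X_k,X_t)|\mid\cF_{k-\ell}\big]\le\overline{|g|}(X_t),\qquad|g(X_k,X_t)-\bar g(X_t)-D_k|\le B\eta_k,
\end{align}
and
\begin{align}\label{EqDec2}
\E[D_k\mid\cF_{k-\ell}]=0,\qquad\E\big[|D_k|\mid\cF_{k-\ell}\big]\le2\,\overline{|g|}(X_t),\qquad\E[D_k^2\mid\cF_{k-\ell}]\le\overline{g^2}(X_t).
\end{align}
If $g\ge0$, then $|D_k|\le B$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Decoupling}]
Put $Z_k=(X_{k-\ell},X_{k-\ell-1},\ldots)$, $P=\p_{(Z_0,X_0)}$ and $Q=\p_{Z_0}\otimes\mu$. The minimum $P\wedge Q$ of these measures has mass at least $1-\beta(\ell)$. Let $w$ and $w'$ be its densities with respect to $P$ and $Q$, both with values in $[0,1]$. Define
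\[
W_k=w(Z_k,X_k),\qquad\eta_k=1-W_k+\int(1-w'(Z_k,x))\,\mu(\mathrm dx).
\]
Then $\E[\eta_k]\le2\beta(\ell)$. Since $w\intd P=w'\intd Q$ and $X_t$ is a coordinate of $Z_k$,
\[
\E[W_k\,g(X_k,X_t)\mid\cF_{k-\ell}]=\int g(x,X_t)\,w'(Z_k,x)\,\mu(\mathrm dx).
\]
Applied to $|g|$, this gives the first part of \eqref{EqDec1}. The second part follows from
\[
g(X_k,X_t)-\bar g(X_t)-D_k=(1-W_k)\,g(X_k,X_t)-\int g(x,X_t)(1-w'(Z_k,x))\,\mu(\mathrm dx).
\]
For \eqref{EqDec2}, use the first part of \eqref{EqDec1} for $g$ and $g^2$, together with $W_k^2\le W_k$. If $g\ge0$, then $D_k$ is a difference of two numbers in $[0,B]$.
\end{proof}

Applied to the reversed process, the proposition covers the indices $t\ge k+\ell$. We call these the backward terms and those with $t\le k-\ell$ the forward terms. Let $\zeta^\ell_k$ be the sum of the forward and the backward error at time $k$, and put $R^\ell_n=n^{-1}\sum_{k=1}^n\zeta_k^\ell$. If $X$ is $\beta$-mixing, Proposition~\ref{Ergodic} yields
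\begin{align}\label{EqR}
\p\Big(\sup_nR_n^\ell>x\Big)\le\frac{4\beta(\ell)}{x}\qquad\text{and}\qquad\lim_{n\to\infty}R_n^\ell\le4\beta(\ell)\quad a.s.
\end{align}
Up to this common error we have a Bernstein inequality.

\begin{theorem}\label{Bernstein}
Let $f\colon S\times S\to[0,B]$ be measurable with $\bar f\le v$. Then for all $t\in\Z$, $n,\ell\in\N_+$ and $\epsilon>0$
\[
\p\Big(|A_n(f,t)|>\epsilon+\frac{2B\ell}{n}+BR_n^\ell\Big)\le4\exp\Big(-\frac{n\epsilon^2}{16\,\ell B(v+\epsilon)}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Bernstein}]
The indices with $|k-t|<\ell$ contribute at most $2B\ell/n$. By \eqref{EqDec1}, replacing the other summands by the $D_k$ costs at most $BR_n^\ell$. Let $\Sigma$ be the sum of the forward $D_k$. From $e^x\le1+x+x^2$ for $|x|\le1$ and \eqref{EqDec2} we get $\E[e^{sD_k}\mid\cF_{k-\ell}]\le e^{s^2Bv}$ for $|s|B\le1$. We iterate this bound within each residue class modulo $\ell$ and combine the classes by H\"older's inequality. This gives $\E[e^{\theta\Sigma}]\le\exp(\theta^2\ell Bvn)$ for $|\theta|\ell B\le1$. With $\theta=\pm\epsilon/(4\ell B(v+\epsilon))$, Markov's inequality bounds $\p(|\Sigma|>n\epsilon/2)$ by half of the asserted right-hand side. The backward sum is treated in the same way.
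\end{proof}

\begin{corollary}\label{Bounded}
Let $X$ be $\beta$-mixing, at any rate. Let $g_n\colon S\times S\to[-B,B]$ be measurable, and let $T_n\subset\Z$ be finite sets with $\log|T_n|=o(n)$. Then $\max_{t\in T_n}|A_n(g_n,t)|\to0$ a.s.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{Bounded}]
We may assume $g_n\ge0$. For fixed $\ell$ and $\epsilon$, Theorem~\ref{Bernstein}, the Borel--Cantelli lemma and \eqref{EqR} bound the limit superior a.s.\ by $\epsilon+4B\beta(\ell)$. Let $\epsilon\to0$ and $\ell\to\infty$.
\end{proof}

For an unbounded function we give each level its own lag. Estimating the levels one by one would not reach the exact condition \eqref{EqTest}, so the next proposition treats them jointly. Its last step is the stopping argument of \cite{hj}.

\begin{proposition}[Several lags at once]\label{Lags}
Let $(\cG_k)_{0\le k\le N}$ be a filtration, and let $1\le\ell_1\le\dots\le\ell_d$ be integers with $2^d\ell_d\le N$. For $i\le d$ and $\ell_i\le k\le N$, let $D_{i,k}$ be $\cG_k$-measurable with
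\[
|D_{i,k}|\le2^i,\qquad\E[D_{i,k}\mid\cG_{k-\ell_i}]=0,\qquad\E\big[|D_{i,k}|\mid\cG_{k-\ell_i}\big]\le2a_i,
\]
where $a_i$ is $\cG_0$-measurable. Put $V=\sum_{i\le d}2^i\ell_ia_i$. Then
\[
\p\Big(\max_{n\le N}\Big|\sum_{i\le d}\sum_{\ell_i\le k\le n}D_{i,k}\Big|>14N\Bigm|\cG_0\Big)\le(V/N)^2 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Lags}]
Note that $\sum_{i\le d}2^i\ell_i\le2N$. For $0\le m\le n\le N$ define
\[
S_{m,n}=\sum_{i\le d}\ \sum_{m+\ell_i\le k\le n}D_{i,k}.
\]
Consider two summands $D_{i,k'}$ and $D_{j,k}$ of $S_{m,N}$ with $i\le j$. The conditional expectation $\E[D_{i,k'}D_{j,k}\mid\cG_m]$ vanishes if $k'\le k-\ell_j$ or $k\le k'-\ell_i$. For given $k$ this leaves fewer than $2\ell_j$ values of $k'$, and for each of them its modulus is at most $2^{i+1}a_j$. Hence
\[
\E[S_{m,N}^2\mid\cG_m]\le2\sum_{j\le d}\sum_{i\le j}N\cdot2\ell_j\cdot2^{i+1}a_j\le16NV .
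\]
The martingale $n\mapsto\E[S_{m,N}\mid\cG_n]$ differs from $S_{m,n}$ only through the terms with $n<k<n+\ell_i$, thus by at most $2N$. Doob's inequality at the height $4N$ gives
\begin{align}\label{EqRestart}
\p\Big(\max_{m\le n\le N}|S_{m,n}|>6N\Bigm|\cG_m\Big)\le V/N .
\end{align}
Let $\nu$ be the first $n$ with $|S_{0,n}|>6N$. On $\{\nu=m\}$ we have, for $n\ge m$,
\[
|S_{0,n}|\le|S_{0,m-1}|+\sum_{i\le d}2^i\ell_i+|S_{m,n}|\le8N+|S_{m,n}| .
\]
By \eqref{EqRestart}, the probability in the statement is therefore at most $\p(\nu\le N\mid\cG_0)\,V/N$. A second use of \eqref{EqRestart}, with $m=0$, completes the proof.
\end{proof}

We can now prove a deviation inequality which holds for all sample sizes and all evaluation points at once.

\begin{theorem}\label{Maximal}
Let $(X,f)\in\cC(b,G)$ with $J(b,G)<\infty$. Then for every $\lambda>0$
\[
\p\Big(\sup_{n\ge1}\Delta_n(f)>400\lambda\Big)\le400\int_0^\infty\Psi\big(xG(\lambda x)\big)\intd x .
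\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Maximal}]
Replacing $f$ by $f/\lambda$, we may take $\lambda=1$. We first choose the lags. Put $p_i=G(2^{i-1})$ for $i\ge1$. On $[2^{i-2},2^{i-1}]$ we have $\Psi(2^ip_i)\le4\Psi(xG(x))$, so $\sum_i2^i\Psi(2^ip_i)\le16J(b,G)$. Given $\delta>0$, there are thus $\ell_i'\in\N_+$ with
\[
\sum_{i\ge1}2^i\big(b(\ell_i')+\ell_i'2^ip_i\big)\le16J(b,G)+\delta .
\]
The lags $\ell_i=\min_{j\ge i}\ell_j'$ are nondecreasing and satisfy $b(\ell_i)\le\sum_{j\ge i}b(\ell_j')$. Consequently,
\begin{align}\label{EqSigmaTau}
\sigma=\sum_{i\ge1}4^i\ell_ip_i\quad\text{and}\quad\tau=\sum_{i\ge1}2^ib(\ell_i)\quad\text{satisfy}\quad\sigma+\tau/2\le16J(b,G)+\delta .
\end{align}

Assume for the moment that $f\ge0$. Both $\E[f_i(X_k,X_t)]$ and $\E[\bar f_i(X_t)]$ are at most $2^ip_i$. Assign to each $n$ the power of two $N$ with $2n\le N<4n$. Call a level $i\ge1$ high for $N$ if $2^i\ell_i>N$, and low otherwise. We discard three events.

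The first event is that, for some $N$ and some $1\le t\le N$,
\[
\sum_{i\text{ high}}\ \sum_{k=1}^N\big(f_i(X_k,X_t)+\bar f_i(X_t)\big)>N .
\]
By Markov's inequality its probability is at most $\sum_i2^{i+1}p_i\sum_{N<2^i\ell_i}N\le4\sigma$. Here and below, sums over $N$ run through the powers of two.

The second event is $\{\sup_n\sum_i2^iR_n^{\ell_i}>1\}$. Proposition~\ref{Ergodic}, applied to the sequence $\sum_i2^i\zeta_k^{\ell_i}$, bounds its probability by $4\tau$.

For the third event, fix $N$ and $t\le N$. For each low level $i$ and $\ell_i\le r\le N$, let $D_{i,r}$ be the variable $D_{t+r}$ of Proposition~\ref{Decoupling} with $g=f_i$ and lag $\ell_i$. Proposition~\ref{Lags} applies with $\cG_r=\cF_{t+r}$ and $a_i=\bar f_i(X_t)$. Its parameter $V$ is at most
\[
V_t=\sum_{i\ge1}2^i\ell_i\bar f_i(X_t),\qquad\text{where }\E[V_t]\le\sigma .
\]
The same is true for the backward terms $D_{t-r}$. The third event is that, for some $N$, some $t\le N$ and one of the two directions, the maximum in Proposition~\ref{Lags} exceeds $14N$. For $x\ge0$ we have $\sum_NN\min(1,x/N)^2\le4x$. The probability of this event is therefore at most
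\[
2\sum_NN\,\E\big[\min(1,V_0/N)^2\big]\le8\sigma .
\]

Outside the three events we estimate $n|A_n(f,t)|$ for $1\le t\le2n$. Level $0$ contributes at most $n$, and the high levels at most $N$. On the low levels, the indices with $|k-t|<\ell_i$ contribute at most $\sum_{i\text{ low}}2\ell_i2^i\le4N$. Replacing the remaining summands by the $D_{i,r}$ costs at most $n$. The forward terms then form one partial sum as in Proposition~\ref{Lags}, and the backward terms form a difference of two such sums. Altogether,
\[
n|A_n(f,t)|\le2n+(1+4+14+28)N\le190\,n .
\]
This proves $\p(\sup_n\Delta_n(f)>190)\le12\sigma+4\tau$ for $f\ge0$. For general $f$ we use the positive and negative parts and obtain $\p(\sup_n\Delta_n(f)>380)\le24\sigma+8\tau$. The claim follows from \eqref{EqSigmaTau} as $\delta\to0$.
\end{proof}

The next theorem is our main result. The counterexample in part (b) is built from rare long runs, a device familiar from the optimality results of \cite{berbee87} and \cite{dmr}. Here each run also carries a random label, so that only a few evaluation points notice it.

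\begin{theorem}\label{Main}
Let $b$ and $G$ be nonincreasing with values in $[0,1]$ and limit zero.
\begin{itemize}
\item[(a)] If $J(b,G)<\infty$, then $\Delta_n(f)\to0$ a.s.\ for every $(X,f)\in\cC(b,G)$.
\item[(b)] If $J(b,G)=\infty$, then there is a pair $(X,f)\in\cC(b,G)$ such that $X$ is a Markov chain, $f\ge0$, $\bar f$ is a finite constant and
\[
\limsup_{n\to\infty}\ n^{-1}\sum_{k=1}^nf(X_k,X_{n+1})=\infty\quad a.s.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Main}]
We begin with (a). Fix $\lambda\in(0,1]$ and $B>0$. Apply Corollary~\ref{Bounded} to $f\ind{|f|\le B}$ and Theorem~\ref{Maximal} to $f\ind{|f|>B}$, whose tails are bounded by $G(x\vee B)$. We obtain
\[
\p\Big(\limsup_n\Delta_n(f)>400\lambda\Big)\le400\int_0^\infty\Psi\big(xG((\lambda x)\vee B)\big)\intd x .
\]
The integrand tends to zero as $B\to\infty$. It is dominated by $\Psi(xG(\lambda x))$, whose integral is at most $\lambda^{-2}J(b,G)$. So the probability is zero for every $\lambda$, which proves (a).

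We prove (b) in four steps.

\emph{Choice of the levels.} On $[2^i,2^{i+1}]$ we have $\Psi(xG(x))\le2\Psi(2^iG(2^i))$. Hence the numbers
\[
q_i=\min\{1,\,2^i\Psi(2^iG(2^i))\},\qquad i\ge1,
\]
are positive and $\sum_iq_i=\infty$. Define $u_i$ by $\Psi(u_i)=2^{-i}q_i$. Then $0<u_i\le\min\{2^iG(2^i),2^{-i}\}$. Let
\[
I=\{i\ge1:\ 2^{-j/2}q_j\le2^{-i/2}q_i\text{ for all }j\ge i\}.
\]
For each $j$, the null sequence $(2^{-i/2}q_i)_{i\ge j}$ attains its maximum at some $i\in I$, and for this $i$ we have $q_j\le2^{-(i-j)/2}q_i$. Thus $\sum_jq_j\le4\sum_{i\in I}q_i$. We conclude that
\begin{align}\label{EqThin}
\sum_{i\in I}q_i=\infty\qquad\text{and}\qquad\Psi(u_j)\le2^{-(j-i)/2}\,\Psi(u_i)\quad\text{for }i\le j\text{ in }I .
\end{align}
In particular $u_i$ decreases along $I$, so $\ell_i=\min\{\ell\in\N_+:b(\ell)\le\ell u_i\}$ is nondecreasing along $I$. For $1\le n<\ell_i$ we have $b(n)\ge b(\ell_i-1)>(\ell_i-1)u_i\ge\ell_iu_i/2$. This gives
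\begin{align}\label{EqEll}
\ell_iu_i\le2b(n)\quad\text{for }1\le n<\ell_i,\qquad\tfrac12\,\ell_iu_i\le\Psi(u_i)\le2\,\ell_iu_i .
\end{align}

\emph{The process and the function.} Let $(T_s,U_s,U_s')$, $s\in\Z$, be i.i.d.\ with independent components. The variables $U_s$ and $U_s'$ are uniform on $[0,1)$. We take $\p(T_s=i)=u_i/64$ for $i\in I$, and $T_s=0$ with the remaining probability. If $T_s=i\in I$, a run of type $i$ with label $U_s$ starts at time $s$ and covers the times $s,\ldots,s+\ell_i-1$.

The state $X_k$ consists of $U_k'$ and of the ages, types and labels of the runs which cover $k$. There are a.s.\ finitely many such runs, because $\sum_{i\in I}\ell_iu_i<\infty$. As $X_{k+1}$ is a function of $X_k$ and $(T_{k+1},U_{k+1},U_{k+1}')$, the process is a stationary Markov chain.

Put $\rho_i=(2^i\ell_i)^{-1}$. A run of type $i$ with label $U$ matches the time $t$ if $(U-U_t')\bmod1<\rho_i$. Let $f(X_k,X_t)$ be the largest value $2^i$ such that a run of type $i$ covers $k$ and matches $t$, and let it be $0$ if there is no such run.

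\emph{The pair belongs to $\cC(b,G)$.} Fix $n\ge1$ and delete from $(X_k)_{k\ge n}$ all runs which start at a time $s\le0$. The result is independent of $\cF_0$. It differs from $(X_k)_{k\ge n}$ only if one of the deleted runs covers $n$. If no $\ell_i$, $i\in I$, exceeds $n$, then $\beta(n)=0$. Otherwise let $i$ be the least index in $I$ with $\ell_i>n$. By \eqref{EqCouple}, \eqref{EqThin} and \eqref{EqEll},
\[
\beta(n)\le\frac2{64}\sum_{j\in I,\,j\ge i}\ell_ju_j\le\frac{2}{64}\cdot8\,\Psi(u_i)\le\frac{\ell_iu_i}2\le b(n).
\]
The labels are uniform and independent of $(U'_s)_s$. So for all $k$ and $t$, the variable $f(X_k,X_t)$ has the same law as $f(X_0,y)$ for an arbitrary state $y$. If $i$ is the least index in $I$ with $2^i>x$, then
\[
\p(f(X_k,X_t)>x)\le\frac1{64}\sum_{j\in I,\,j\ge i}\ell_ju_j\rho_j=\frac1{64}\sum_{j\in I,\,j\ge i}2^{-j}u_j\le2^{-i}u_i\le G(2^i)\le G(x).
\]
In the same way, $\bar f$ is a constant not larger than $\sum_{j\in I}u_j\le1$.

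\emph{Divergence.} Fix a power of two $\kappa$. For $i\in I$ with $2^i\ge4\kappa$ put $n_i=2^i\ell_i/\kappa$. Let $E_i$ be the event that a run of type $i$ starts in $(n_i,5n_i/4]$ and matches some $t\in(3n_i/2,2n_i]$. The intervals $(n_i,2n_i]$ are disjoint, so the $E_i$ are independent. We have $n_i\rho_i=1/\kappa$, and $n_iu_i\ge q_i/(2\kappa)$ by \eqref{EqEll}. Hence
\[
\p(E_i)\ge\big(1-e^{-q_i/(512\kappa)}\big)\big(1-e^{-1/(2\kappa)}\big).
\]
By \eqref{EqThin} and the Borel--Cantelli lemma, infinitely many $E_i$ occur a.s. On $E_i$ take $n=t-1$. Since $\ell_i\le n_i/4$, the run lies in $[1,n]$, and therefore
\[
n^{-1}\sum_{k=1}^nf(X_k,X_{n+1})\ge\frac{2^i\ell_i}{2n_i}=\frac\kappa2 .
\]
As $\kappa$ is arbitrary, (b) follows.
\end{proof}

We evaluate the test for the usual rates. Let $G(x)=\p(\xi>x)$ for a random variable $\xi\ge0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
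\hline
$b(n)$ & order of $\Psi(u)$ as $u\to0$ & $J(b,G)<\infty$ if and only if\\
\hline
zero for large $n$ & $u$ & $\E[\xi^2]<\infty$\\
$e^{-cn}$ & $u\log(1/u)$ & $\E[\xi^2\log^+\xi]<\infty$\\
$n^{-a}$ & $u^{a/(a+1)}$ & $\int_0^\infty(xG(x))^{a/(a+1)}\intd x<\infty$\\
\hline
\end{tabular}
\end{center}
In the second row, either condition forces $G(x)=O(x^{-2})$. Then $\log(1/(xG(x)))$ has the order $\log x$ wherever $G(x)\ge x^{-3}$, and the other $x$ do not affect convergence. In the third row, a tail of order $x^{-2-1/a}(\log x)^{-s}$ passes the test exactly when $s>1+1/a$. So a moment of order $2+1/a$ is not sufficient.

\cite{krebs} treats unbounded functions under the additional assumption that, for some $\Gamma\ge1$,
\begin{align}\label{EqDensity}
\p_{(X_0,X_k)}\le\Gamma\,\mu\otimes\mu\qquad\text{for all }k\ne0 .
\end{align}
This limits the clustering of rare values, and it changes the critical moment.

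\begin{theorem}\label{Density}
Let $a>0$ and $p^*=\max(2,\,3/2+1/a)$. Consider pairs $(X,f)$ which satisfy \eqref{EqDensity}, $\beta(n)=O(n^{-a})$ and $\E|f(X_0,X_0)|<\infty$.
\begin{itemize}
\item[(a)] If $f\in L^p(\mu\otimes\mu)$ for some $p>p^*$, then $\Delta_n(f)\to0$ a.s.
\item[(b)] There is such a pair with $f\in L^p(\mu\otimes\mu)$ for all $p<p^*$ and $\limsup_nA_n(f,n+1)=\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Density}]
In (a) we may assume $f\ge0$. We may also assume $f(X_0,X_0)=0$. Indeed, attach independent uniform marks to the $X_k$ and set $f$ to zero when the two marks agree. This preserves the hypotheses and changes $\Delta_n(f)$ by at most $n^{-1}\max_{t\le n}f(X_t,X_t)$, which tends to zero a.s.

Fix a small $\delta>0$. For a level $i\ge1$ write $M=2^i$, $\epsilon=M^{-\delta}$ and $\ell=\lceil M^{(1+2\delta)/a}\rceil$. We show that, with $C$ independent of $i$,
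\begin{align}\label{EqLevel}
\p\Big(\sup_n\Delta_n(f_i)>C\epsilon\Big)\le CM^{-\delta}.
\end{align}
Then $\sum_i\sup_n\Delta_n(f_i)<\infty$ a.s., and (a) follows from Corollary~\ref{Bounded} by dominated convergence.

Besides $X$ we use the block process $\mathbf X_j=(X_{(j-1)\ell+1},\ldots,X_{j\ell})$. Its mixing coefficient at lag $2$ is at most $\beta(\ell)$. Let $\mathbf R_m$ denote its averaged errors at lag $2$. By \eqref{EqR}, outside an event of probability $8\beta(\ell)M/\epsilon\le CM^{-\delta}$,
\begin{align}\label{EqErrors}
\sup_nR_n^\ell\le\epsilon/M\qquad\text{and}\qquad\sup_m\mathbf R_m\le\epsilon/M .
\end{align}
Put $n_0=(32\ell M^2/\epsilon^2)^2$ and apply Theorem~\ref{Bernstein} with $v=B=M$. It shows that \eqref{EqErrors} implies $\Delta_n(f_i)\le3\epsilon$ for all $n>n_0$, outside an event of probability $\sum_{n>n_0}8ne^{-\sqrt n}\le CM^{-\delta}$.

For $n\le n_0$ we need a variance bound. Let $\pi(y)=\mu(f_i(\cdot,y)>0)$, so that $\int\pi\intd\mu\le CM^{-p}$. For $r\ge1$,
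\[
\big|\operatorname{Cov}\big(f_i(X_0,y),f_i(X_r,y)\big)\big|\le M^2\min\{\Gamma\pi(y)^2,\beta(r)\}\le M^2\pi(y)\sqrt{\Gamma\beta(r)} .
\]
A sum of $m\le\ell$ consecutive terms $f_i(X_k,y)$ thus has variance at most $CmM^2\pi(y)\,\ell^{(1-a/2)_+}\log(2\ell)$. Define
\[
H_r(\mathbf x,y)=\sum_{s\le r}\big(f_i(x_s,y)-\bar f_i(y)\big),\qquad H^*=\max_{r\le\ell}|H_r|\le M\ell .
\]
Each interval $[1,r]$ is a union of at most $1+\log_2\ell$ dyadic intervals of distinct lengths. The Cauchy--Schwarz inequality therefore gives
\begin{align}\label{EqBlock}
\int\E\big[H^*(\mathbf X_1,y)^2\big]\,\mu(\mathrm dy)\le\ell Q,\qquad Q=CM^{2-p}\,\ell^{(1-a/2)_+}\log^3(2\ell).
\end{align}

Again assign to $n$ the power of two $N$ with $2n\le N<4n$. Only $O(\log M)$ values of $N$ occur for $n\le n_0$. Fix $N$ and $t\le N$. Call the first block, the block of $t$ and its two neighbors near, and all other blocks far. The sum of $f_i(X_k,X_t)+\bar f_i(X_t)$ over the near blocks has expectation at most $C\ell M^{1-p}$. It exceeds $\epsilon N$ with probability at most $C\ell M^{1-p}/(\epsilon N)$.

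Far blocks meet $[1,n]$ only if $n>\ell$, and then their indices are at most $\lceil n/\ell\rceil\le N/\ell$. We apply Proposition~\ref{Decoupling} to the block process at lag $2$, in both directions. For a complete far block we replace $H_\ell(\mathbf X_j,X_t)$ by $D_j$, using $\overline{H_\ell}=0$. For an incomplete far block we replace the upper bound $H^*(\mathbf X_j,X_t)$ by $W_jH^*(\mathbf X_j,X_t)$. Under \eqref{EqErrors} these replacements cost at most $M\ell\cdot(N/\ell)\cdot\epsilon/M=\epsilon N$.

By \eqref{EqDec1}, \eqref{EqDec2} and \eqref{EqBlock}, each $D_j$ and each $W_jH^*(\mathbf X_j,X_t)$ has second moment at most $\ell Q$. Sorted by direction and parity, the $D_j$ with $j\le N/\ell$ form four martingale difference sequences. The part of each sequence which belongs to $[1,n]$ sums to a difference of two partial sums. By the inequalities of Doob and Chebyshev, the probability that one of these partial sums, or one of the $W_jH^*(\mathbf X_j,X_t)$, exceeds $\epsilon N$ in modulus is at most $CQ/(\epsilon^2N)$.

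Summing over $t$ and $N$, we find that the exceptional probabilities for $n\le n_0$ add up to at most
\[
C\log M\,\big(\ell M^{1-p}\epsilon^{-1}+Q\epsilon^{-2}\big).
\]
As $\delta\to0$, the exponents of $M$ in the two terms tend to $1+1/a-p$ and $p^*-p$. Both are negative, so \eqref{EqLevel} holds for small $\delta$.

We turn to (b). If $a\ge2$, take the i.i.d.\ process given by Theorem~\ref{Main}(b) for $b\equiv0$ and $G(x)=\min(1,x^{-2})$. Let $a<2$. For $i\ge i_0$, with $i_0$ large, put
\[
\ell_i=2^i,\qquad\theta_i=2^{-ai},\qquad\pi_i=i\sqrt{\theta_i}\le\tfrac14,\qquad n_i=\lceil\ell_i/(10\,\theta_i)\rceil .
\]
All of the following choices are independent. At each time, a run of type $i$ and length $\ell_i$ starts with probability $\theta_i/\ell_i$. The $B_k^i$ are Bernoulli variables with mean $\pi_i$. The $T_k$ satisfy $\p(T_k=i)=1/n_i$ for $i\ge i_0$ and are $0$ otherwise. Let $Z_k^i=1$ if a run of type $i$ covers $k$, and $Z_k^i=B_k^i$ otherwise. Define
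\[
X_k=\big(T_k,(Z_k^i)_{i\ge i_0}\big),\qquad f(X_k,X_t)=\sum_{i\ge i_0}\frac{i}{\theta_i}\,Z_k^i\,\ind{T_t=i}.
\]

Deleting runs as in the proof of Theorem~\ref{Main} gives $\beta(n)\le2\sum_{\ell_i>n}\theta_i=O(n^{-a})$, and $\beta(Z_0^i,Z_k^i)\le2\theta_i$ for $k\ne0$. Every atom of $\p_{Z_0^i}\otimes\p_{Z_k^i}$ has mass at least $\pi_i^2$. The density of $(Z_0^i,Z_k^i)$ with respect to this measure is therefore at most $1+2i^{-2}$. So \eqref{EqDensity} holds with $\Gamma=\prod_i(1+2i^{-2})$. Moreover,
\[
\E[f(X_0,X_0)^p]=\int f^p\intd(\mu\otimes\mu)\le\sum_i\Big(\frac i{\theta_i}\Big)^p\frac{\pi_i+\theta_i}{n_i}\le C\sum_ii^{p+1}2^{ia(p-3/2-1/a)},
\]
which is finite for $p<p^*$.

Let $E_i$ be the event that the following three conditions hold. A run of type $i$ starts in $[1,n_i]$; let $\Lambda$ be the set of times covered by the first one. Some $t\in(2n_i,3n_i]$ has $T_t=i$; let $n+1$ be the first one. Finally, $\sum_{k\in[1,n]\setminus\Lambda}(B_k^i-\pi_i)\ge-\ell_i/10$. Given $\Lambda$ and $n$, the last condition fails with probability at most $300\,n_i\pi_i/\ell_i^2=O(i\,2^{(a/2-1)i})$. Hence
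\[
\liminf_i\p(E_i)\ge(1-e^{-1/10})(1-e^{-1}).
\]
The intervals $(2n_i,3n_i]$ are disjoint, so the $E_i$ are independent and infinitely many of them occur a.s. On $E_i$ we have, for large $i$,
\[
\sum_{k=1}^n\big(Z_k^i-\E[Z_0^i]\big)\ge\ell_i(1-\pi_i)-\frac{\ell_i}{10}-3n_i\theta_i\ge\frac{\ell_i}2 .
\]
Thus $A_n(f,n+1)\ge i\ell_i/(6n_i\theta_i)\ge i$ for large $i$, which proves (b).
\end{proof}

Unlike Theorem~\ref{Main}, Theorem~\ref{Density} identifies only the critical exponent. We make no claim for $p=p^*$.

\section{An application to forecasts in the functional regression model}\label{SecAppl}

We return to the model of \cite{ferraty} which motivated the work of \cite{krebs}. Let $\{(X_k,\epsilon_k):k\in\Z\}$ be stationary, where $X_k$ takes values in a separable Hilbert space, and let $Y_k=\psi(X_k)+\epsilon_k$. The regression function $\psi$ is Lipschitz with constant $L$. The errors satisfy $\E[\epsilon_0\mid X_0]=0$ and $\E[|\epsilon_0|^q\mid X_0]\le C$ for some $q>1$. The kernel $K$ is measurable, vanishes outside $[0,1]$ and satisfies $0<c_1\le K\le c_2$ on $[0,1]$. The estimator and the small ball probability are
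\[
\hat\psi_{n,h}(x)=\frac{\sum_{k=1}^nY_kK(\|X_k-x\|/h)}{\sum_{k=1}^nK(\|X_k-x\|/h)},\qquad F_x(h)=\p(\|X_0-x\|\le h),
\]
with $0/0=0$. The following theorem covers all fitted values and all forecasts up to the horizon $n$.

\begin{theorem}\label{Forecast}
Let the mixing coefficients of $(X,\epsilon)$ be $O(n^{-a})$ for some $a>0$.
\begin{itemize}
\item[(a)] Let $(X,\epsilon)$ satisfy \eqref{EqDensity}, let $q>\max(2,3/2+1/a)$, and let $h>0$ satisfy $\E[F_{X_0}(h)^{1-q}]<\infty$. Then
\[
\limsup_{n\to\infty}\max_{1\le t\le2n}|\hat\psi_{n,h}(X_t)-\psi(X_t)|\le Lh\quad a.s.
\]
\item[(b)] Let $h_n\to0$, and let $\gamma>0$ satisfy $\gamma+1/q<a/(a+1)$. Then, with $\max\emptyset=0$,
\[
\max\big\{|\hat\psi_{n,h_n}(X_t)-\psi(X_t)|:\ 1\le t\le2n,\ F_{X_t}(h_n)\ge n^{-\gamma}\big\}\to0\quad a.s.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Forecast}]
Put $w_h(x,x')=K(\|x-x'\|/h)/F_{x'}(h)$, which is defined for almost every $x'$. Whenever the denominator below is positive,
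\begin{align}\label{EqRatio}
|\hat\psi_{n,h}(X_t)-\psi(X_t)|\le Lh+\frac{\big|n^{-1}\sum_{k\le n}\epsilon_kw_h(X_k,X_t)\big|}{n^{-1}\sum_{k\le n}w_h(X_k,X_t)} .
\end{align}
We regard the functions below as functions of two states $(x,e)$ and $(x',e')$.

For (a), take $g=w_h(x,x')$ and $g'=e\,w_h(x,x')$. Their $q$-th absolute moments under the product measure are at most $C\,\E[F_{X_0}(h)^{1-q}]$. Their first absolute moments on the diagonal are at most $C\,\E[F_{X_0}(h)^{-1}]<\infty$. Since $\bar g\ge c_1$ and $\overline{g'}=0$, the claim follows from Theorem~\ref{Density} and \eqref{EqRatio}.

For (b), take $g_n=w_{h_n}(x,x')\ind{F_{x'}(h_n)\ge n^{-\gamma}}$ and $g_n^\pm=g_n\min(e^\pm,n^{1/q})$. These functions are nonnegative and bounded by $c_2n^s$, where $s=\gamma+1/q$. The functions $\overline{g_n}$ and $\overline{g_n^\pm}$ are bounded uniformly in $n$. By assumption there is an $r$ with $s/a<r<1-s$. For $2^{j-1}<n\le2^j$ we use the lag $\ell=\lceil2^{jr}\rceil$. By \eqref{EqR},
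\[
\p\Big(\sup_mR_m^\ell>2^{-js}/j\Big)\le Cj\,2^{j(s-ar)},
\]
which is summable in $j$. Hence $n^sR_n^\ell\to0$ a.s. Moreover, $n^s\ell/n=O(n^{s+r-1})$. Theorem~\ref{Bernstein} and the Borel--Cantelli lemma now show that $\Delta_n(g_n)$ and $\Delta_n(g_n^\pm)$ tend to zero a.s.

Since $\E|\epsilon_0|^q<\infty$, we have $\max_{k\le n}|\epsilon_k|\le n^{1/q}$ for all large $n$ a.s., so the truncation eventually leaves the numerator in \eqref{EqRatio} unchanged. At the points $X_t$ under consideration, $\overline{g_n}\ge c_1$ and $|\overline{g_n^+}-\overline{g_n^-}|\le Cn^{1/q-1}$. Inserting these bounds in \eqref{EqRatio} proves (b).
\end{proof}

For $q=3$, the small ball condition in (a) is $\E[F_{X_0}(h)^{-2}]<\infty$, as in \cite{krebs}, and any polynomial mixing rate with $a>2/3$ is admissible. Part (b) needs no assumption on joint densities.

\appendix
\section{Appendix}

We have used the maximal and the pointwise ergodic theorem in the following form.

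\begin{proposition}[see {\citealp[Chapter~1]{krengel}}]\label{Ergodic}
Let $(\zeta_k)$ be a stationary sequence of nonnegative integrable random variables. Then for all $x>0$
\[
\p\Big(\sup_{n\ge1}n^{-1}\sum_{k=1}^n\zeta_k>x\Big)\le\frac{\E[\zeta_0]}x .
\]
If the sequence is ergodic, then $n^{-1}\sum_{k=1}^n\zeta_k\to\E[\zeta_0]$ a.s.
\end{proposition}

\end{document}
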